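# Robust Certificates for Ranking by Wins

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a tournament is ordered by number of wins, each player beats every lower-ranked player either directly or through one intermediary. We ask how many ranked pairs can lose all such certificates when $k$ games are thrown out. The answer is at most $4k$, and the constant 4 is best possible. The proof combines a fixed-point argument with the recently proved second neighborhood conjecture of Seymour. It follows that the reduction from ranking to classification of Balcan, Beygelzimer, Langford and Sorkin is robust for arbitrary real labels: if the classifier errs by more than $\delta$ on $k$ pairs, the ranking errs by more than $2\delta$ on at most $4k$ pairs. A weighted version shows that ordering by wins is within a factor 6 of the best deterministic decoder on every family of pairwise regrets closed under renaming and restriction.

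## 1 Introduction

We study the ranking obtained by playing a tournament with a pairwise classifier and sorting the elements by their number of wins. Balcan, Beygelzimer, Langford and Sorkin [BBLS06] proved that this ranking is robust when the elements belong to two classes: $k$ misclassified pairs cause at most $4k$ misranked pairs. The constant was later improved to 2 [BBB+08].

The ranking also has a justification that involves no labels. If $u$ has at least as many wins as $v$, then $u$ beats $v$, or $u$ beats some $w$ that beats $v$. This observation goes back to Landau [Lan53]. Call such a path a *certificate* for placing $u$ before $v$. If the pair is misranked, then each of its certificates contains a mistake of the classifier. This suggests a question about the tournament alone:

> If an adversary who has seen the ranking throws out $k$ games, how many ranked pairs can be left without a certificate?

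A single game can lie on linearly many certificates, so the evident bound is $O(nk)$ for $n$ elements. We prove the bound $4k$ for every tournament and every set of $k$ games, and we show that 4 cannot be improved. Thus the constant of [BBLS06], which was not tight for two classes, is tight for the label-free question.

We first describe what this gives for ranking and where the difficulty lies.

**Relation to Graded and Imprecise Labels.** Suppose the labels take $m$ values and the classifier is not charged for pairs with equal labels. Summing the two-class bound over thresholds gives a factor $2(m-1)$. Our theorem gives 4 for every $m$.

More generally, suppose the labels are real and the classifier is not charged for pairs whose labels differ by at most $\delta$. Ajtai, Feldman, Hassidim and Nelson [AFHN16] showed that if all other pairs are classified correctly, then ordering by wins misranks no pair by more than $2\delta$. We show that $k$ adversarial mistakes create at most $4k$ exceptions.

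**Relation to Other Pairwise Losses.** The regret analysis of [BBLS06] uses a special property of the AUC: pairwise regrets add up exactly along the optimal ordering. We show that a triangle inequality is enough, even one that holds only up to a constant factor. No deterministic method of turning the tournament into an ordering can do without such an inequality. So ordering by wins has a finite regret factor whenever any such method has one.

The underlying statement concerns flows. The two-class theorem is the cut condition for routing one unit of flow from each element to each lower-ranked element along the games. We prove that the flow itself exists, with congestion 6 and paths of at most two arcs.

**Tournaments and the Second Neighborhood Problem.** With two classes, the misranked pairs form a staircase, and [BBLS06] covers it by hooks whose corners form a matching. For an arbitrary set of deleted games there is no staircase. We replace the corners by the solution of a complementarity system. That this solution is a fractional matching follows from Seymour's second neighborhood conjecture, proved in 2026 [O26, BCCT26]. The flow theorem does not use that result, and by itself gives the bound $6k$.

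## 2 Preliminaries

Let $U$ be a test set of $n$ elements with labels $y_u\in\mathbb R$. Larger labels should be ranked first. A *preference function* $h$ assigns to distinct $u,v\in U$ values $h(u,v)\in\{0,1\}$ with $h(u,v)+h(v,u)=1$. We identify it with the tournament having an arc $u\to v$ whenever $h(u,v)=1$. An *ordering* is a transitive preference function, and a *decoder* maps tournaments to orderings.

For $\delta\ge0$, the *loss at tolerance $\delta$* is
$$L_\delta(h,y)=\bigl|\{(u,v): h(u,v)=1,\ y_v-y_u>\delta\}\bigr|.$$
For binary labels, $L_0$ is the unnormalized AUC loss. For distinct labels it is the Kendall distance.

For a nonnegative cost $z(u,v)$ of placing $u$ before $v$, write
$$z(h)=\sum_{h(u,v)=1}z(u,v).$$
When the labels are random, let $z$ be the expected cost given the unlabeled test set. Its *regret matrix* is
$$r(u,v)=\max\{z(u,v)-z(v,u),0\}.$$
The *regret* $r(h)$ is the excess of $z(h)$ over the cost of the best preference function on $U$. For an ordering, this is at least its excess over the best ordering.

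All our bounds hold separately for each test set. They can therefore be normalized and averaged over any distribution on labeled sets, with any dependence between examples.

An *oriented graph* is a finite digraph with no loops, parallel arcs or pairs of opposite arcs. We write $\operatorname{dist}(u,v)$ for directed distance. A *certificate* for $(u,v)$ is a directed path from $u$ to $v$ with one or two arcs. In a tournament, $\deg(u)$ is the outdegree of $u$.

## 3 Ordering by the Number of Wins: Loss Transform

We use the reduction of [BBLS06], with a tolerance added to the training step.

**Algorithm 1** TRAIN (labeled set, tolerance $\delta$, binary learner)

1. For each pair with $|y_u-y_v|>\delta$, form the example $\langle (u,v),\mathbf 1(y_u>y_v)\rangle$.
2. Learn a preference function $c$ from these examples.

**Algorithm 2** DEGREE (test set $U$, preference function $c$)

1. Compute $\deg(u)$ in the tournament $c$ for each $u\in U$.
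2. Output $U$ in order of nonincreasing degree, with ties broken in any way.

Thus $L_\delta(c,y)$ is the number of pairs that $c$ gets wrong in the induced binary problem.

**Theorem 1.** *For every test set $U$, all real labels $y$, every preference function $c$ and every $\delta\ge0$,*
$$L_{2\delta}(\mathrm{DEGREE}(U,c),y)\le 4\,L_\delta(c,y).$$

*Proof.* Let $E$ be the set of arcs $u\to w$ of $c$ with $y_w-y_u>\delta$, so that $|E|=L_\delta(c,y)$. Along a certificate avoiding $E$, the label increases by at most $2\delta$. Hence a pair $(u,v)$ counted on the left has $\deg(u)\ge\deg(v)$ and has no certificate avoiding $E$. By Theorem 2 below there are at most $4|E|$ such pairs. ∎

We need the following result, conjectured by Seymour. It was proved in [O26], with an accompanying Lean formalization. A short proof appears in [BCCT26].

**Lemma 1 (second neighborhood theorem).** *Every nonempty oriented graph has a vertex $p$ such that*
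$$|\{q:\operatorname{dist}(p,q)=2\}|\ \ge\ |\{q:\operatorname{dist}(p,q)=1\}|.$$

The next theorem answers our question. Pairs of equal degree are counted in both directions.

**Theorem 2.** *Let $T$ be a tournament and let $E$ be a set of $k$ of its arcs. At most $4k$ ordered pairs $(u,v)$ of distinct vertices have $\deg_T(u)\ge\deg_T(v)$ and no certificate in $T-E$.*

The rest of this section proves Theorem 2. Let $S$ be the set of pairs in question. Degrees refer to $T$, while arrows and distances refer to the oriented graph $H=T-E$. Let $a(u)$ be the number of arcs of $E$ leaving $u$, and $b(v)$ the number entering $v$. Then
$$\sum_u a(u)=\sum_v b(v)=k. \tag{1}$$
For $(u,v)\in S$, define the *gap*
$$G(u,v)=\{w\notin\{u,v\}: u\not\to w\ \text{ and }\ w\not\to v\}.$$

**Claim 1.** *For every $(u,v)\in S$, we have $a(u)+b(v)\ge 1+|G(u,v)|$.*

*Proof.* In $H$, the vertex $u$ has $\deg(u)-a(u)$ out-neighbors, and $v$ has $n-1-\deg(v)-b(v)$ in-neighbors. Since $(u,v)$ has no certificate, these two sets are disjoint and contain neither $u$ nor $v$. Therefore
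$$
\begin{aligned}
|G(u,v)|&=n-2-\bigl(\deg(u)-a(u)\bigr)-\bigl(n-1-\deg(v)-b(v)\bigr)\\
&=a(u)+b(v)-1-\bigl(\deg(u)-\deg(v)\bigr).
\end{aligned}
$$
The claim follows from $\deg(u)\ge\deg(v)$. ∎

View $S$ as a set of cells in an $n\times n$ array. We seek nonnegative weights on $S$, with row and column sums at most 1, under which the weighted sum of $1+|G(u,v)|$ is at least $|S|/2$.

For any two vertices $p,q$, put
$$\kappa(p,q)=1-\mathbf 1(\operatorname{dist}(p,q)=1)+\mathbf 1(\operatorname{dist}(p,q)=2).$$
Thus $\kappa$ is 0 on arcs, 2 at distance two, and 1 otherwise. In particular, it is 1 on the diagonal and on $S$.

For $\mu:S\to\mathbb R_{\ge0}$, extended by zero outside $S$, define the *load* of a cell $(u,v)\in S$ by
$$\Lambda_\mu(u,v)=\sum_{v'}\kappa(v,v')\,\mu(u,v')+\sum_{u'}\kappa(u',u)\,\mu(u',v). \tag{2}$$

**Claim 2.** *There is a $\mu\ge0$ such that $\Lambda_\mu(e)\ge1$ for every $e\in S$, with equality whenever $\mu(e)>0$.*

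*Proof.* Consider the continuous map
$$\Phi(\mu)(e)=\max\{0,\ \mu(e)+1-\Lambda_\mu(e)\}.$$
All terms of (2) are nonnegative, and its two diagonal terms give $\Lambda_\mu(e)\ge2\mu(e)$. Hence $\Phi$ maps $[0,1]^S$ into itself. By Brouwer's theorem it has a fixed point $\mu$. The fixed-point equation gives $\Lambda_\mu(e)=1$ when $\mu(e)>0$, and $\Lambda_\mu(e)\ge1$ when $\mu(e)=0$. ∎

Fix this $\mu$.

**Claim 3.** *Every row sum and every column sum of $\mu$ is at most 1.*

*Proof.* Suppose row $u$ is nonzero. Lemma 2 below, the weighted form of Lemma 1, gives a vertex $v$ with $\mu(u,v)>0$ and
$$\sum_{v'}\mu(u,v')\le\sum_{v'}\kappa(v,v')\,\mu(u,v').$$
The right side is at most $\Lambda_\mu(u,v)$, which equals 1 by Claim 2.

Similarly, if column $v$ is nonzero, the second part of Lemma 2 gives a vertex $u$ with $\mu(u,v)>0$ and
$$\sum_{u'}\mu(u',v)\le\sum_{u'}\kappa(u',u)\,\mu(u',v)\le\Lambda_\mu(u,v)=1.\qquad∎$$

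**Claim 4.** $\displaystyle |S|\le2\sum_{(u,v)\in S}\mu(u,v)\bigl(1+|G(u,v)|\bigr).$

*Proof.* By Claim 2, $|S|\le\sum_{e\in S}\Lambda_\mu(e)$. The coefficient of $\mu(u,v)$ in this sum is $\sum_w\gamma_w$, where
$$\gamma_w=\mathbf 1\bigl((u,w)\in S\bigr)\,\kappa(w,v)+\mathbf 1\bigl((w,v)\in S\bigr)\,\kappa(u,w).$$
We have $\gamma_u=\gamma_v=1$. For any other $w$ there are four cases.

- If both $(u,w)$ and $(w,v)$ lie in $S$, then $\gamma_w=1+1=2$ and $w\in G(u,v)$.
- If only $(u,w)$ lies in $S$, then $u\not\to w$ and $\gamma_w=\kappa(w,v)\le2$. This is zero if $w\to v$, and otherwise $w\in G(u,v)$.
- If only $(w,v)$ lies in $S$, then $w\not\to v$ and $\gamma_w=\kappa(u,w)\le2$. This is zero if $u\to w$, and otherwise $w\in G(u,v)$.
- If neither lies in $S$, then $\gamma_w=0$.

So the coefficient is at most $2+2|G(u,v)|$. ∎

Applying Claims 4, 1 and 3 in turn, and then (1), we get
$$|S|\le 2\sum_{(u,v)\in S}\mu(u,v)\bigl(a(u)+b(v)\bigr)\le2\sum_u a(u)+2\sum_v b(v)=4k.$$
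This proves Theorem 2. ∎

**Auxiliary Lemma.** It remains to supply the weighted form of Lemma 1. Its equivalence with the unweighted form is known (see [S15]). We include the argument because we need the vertex to have positive weight.

**Lemma 2.** *Let $\nu$ be a nonnegative, nonzero weighting of the vertices of $H$. There are vertices $p,p'$ of positive weight such that*
$$\sum_q\kappa(p,q)\nu(q)\ge\sum_q\nu(q)\qquad\text{and}\qquad\sum_q\kappa(q,p')\nu(q)\ge\sum_q\nu(q).$$

*Proof.* The first inequality says that the weight at distance two from $p$ is at least the weight at distance one.

Suppose $\nu$ is integral. Replace each $q$ by $\nu(q)$ pairwise nonadjacent copies, and join copies as their originals are joined. Lemma 1 selects a copy of some $p$, so $\nu(p)>0$. Its out-neighbors are exactly the copies of the out-neighbors of $p$. Each vertex at distance two from it is a copy of a vertex at distance two from $p$ in $H$. (It cannot be a copy of $p$, since $H$ has no opposite arcs.) This gives the first inequality.

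Rational weights follow by scaling. For real weights, approximate by rational weights with the same support, and pass to a subsequence on which $p$ is constant. The second inequality follows by reversing all arcs. ∎

## 4 Weighted Games: Regret Transform

Say that a decoder has *factor $K$* on a family $\mathcal R$ of regret matrices if its output $\pi$ satisfies $r(\pi)\le K\,r(c)$ for every $r\in\mathcal R$ and every tournament $c$ on the elements of $r$.

**Theorem 3.** *Let $K\ge1$.*

*(a) Suppose a nonnegative cost satisfies $z(u,v)\le K\bigl(z(u,w)+z(w,v)\bigr)$ for all distinct $u,v,w$. Then, for every $c$,*
$$z(\mathrm{DEGREE}(U,c))\le 6K\,z(c).$$

*(b) Let $\mathcal R$ be a family of regret matrices closed under renaming elements and restricting to subsets. If some deterministic decoder has factor $K$ on $\mathcal R$, then DEGREE has factor $6K$ on $\mathcal R$.*

*Proof.* (a) Give each arc $u\to w$ of $c$ the length $z(u,w)$. Then $z(u,v)$ is at most $K$ times the length of any certificate for $(u,v)$. Sum over the ranked pairs and apply Theorem 4 below.

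(b) We check that every $r\in\mathcal R$ satisfies the hypothesis of (a). Take distinct $u,v,w$. We may assume $r(u,v)>0$, so that $r(v,u)=0$.

On a cyclic triangle, the decoder must reverse some arc. Restrict $r$ to $\{u,v,w\}$, and rename these elements so that the triangle is $u\to w\to v\to u$ and a reversed arc is $v\to u$. The decoder's regret is at least $r(u,v)$, while the classifier's regret is $r(u,w)+r(w,v)$. ∎

**Theorem 4.** *Let the arcs of a tournament have nonnegative lengths $\ell$. Let $P$ be the set of ordered pairs $(u,v)$ of distinct vertices with $\deg(u)\ge\deg(v)$, and let $d(u,v)$ be the least total length of a certificate for $(u,v)$. Then*
$$\sum_{(u,v)\in P}d(u,v)\le6\sum_e\ell(e).$$

Equivalently, by the minimax theorem, one can choose a random certificate for every pair in $P$ so that each arc is used at most 6 times in expectation.

*Proof.* Each $d(u,v)$ in the sum is finite: otherwise $v$ would beat $u$ and all out-neighbors of $u$, giving $\deg(v)>\deg(u)$.

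For $s>0$, let $a_u(s)$ be the number of arcs of length at least $s$ leaving $u$, and let $b_v(s)$ be the number entering $v$. Then
$$\sum_u\int_0^\infty a_u(s)\,ds=\sum_v\int_0^\infty b_v(s)\,ds=\sum_e\ell(e). \tag{3}$$

Fix $u$ and $s>0$. Let $M$ be any set of vertices $v$ with $(u,v)\in P$ and $d(u,v)>s$. We claim that
$$\sum_{v\in M}\Bigl(a_u(s)+b_v\bigl(d(u,v)-s\bigr)\Bigr)\ge\frac{|M|(|M|+1)}2. \tag{4}$$

To see this, let $A$ consist of $u$ and the heads of the arcs of length less than $s$ leaving $u$. Then $|A|=1+\deg(u)-a_u(s)$, and $A$ is disjoint from $M$. For $v\in M$, every arc from $A$ to $v$ has length at least $d(u,v)-s$. Writing $\deg_M$ for the outdegree within $M$, we obtain
$$\deg(v)\ge |A|-b_v\bigl(d(u,v)-s\bigr)+\deg_M(v).$$
Since $\deg(v)\le\deg(u)$, the summand of (4) for $v$ is at least $1+\deg_M(v)$. Summing over $M$ proves (4).

We now divide each $d(u,v)$ between its two endpoints. For $\alpha,\beta\ge0$, put $\varphi(0,\beta)=0$ and
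$$\varphi(\alpha,\beta)=\max\Bigl\{0,\ 2-\frac{2(\alpha+\beta)}{3\alpha}\Bigr\}\qquad(\alpha>0).$$
If $\alpha+\beta>0$, then $\varphi(\alpha,\beta)+\varphi(\beta,\alpha)\ge1$. Indeed, if one argument is at most half the other, then one of the two terms is already at least 1. Otherwise their sum is
$$\frac83-\frac23\Bigl(\frac\alpha\beta+\frac\beta\alpha\Bigr)\ge\frac83-\frac23\cdot\frac52=1.$$

Let $(u,v)\in P$ and $d=d(u,v)$. By (4) with $M=\{v\}$, we have $a_u(s)+b_v(d-s)>0$ for $0<s<d$. Hence
$$d\le\int_0^d\varphi\bigl(a_u(s),b_v(d-s)\bigr)\,ds+\int_0^d\varphi\bigl(b_v(s),a_u(d-s)\bigr)\,ds. \tag{5}$$

Fix $u$ and $s$, and sum the first integrand over all $v$ with $(u,v)\in P$ and $d(u,v)>s$. Put $\alpha=a_u(s)$. If $\alpha=0$, the sum is zero. Otherwise, let $M$ be the set of $v$ whose term is positive. By (4), the sum is at most
$$2|M|-\frac{|M|^2}{3\alpha}\le3\alpha.$$
By (3), the first integrals in (5) therefore total at most $3\sum_e\ell(e)$. Reversing all arcs exchanges $a$ with $b$ and transposes $P$ and $d$, so the same bound holds for the second integrals. ∎

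For the Kendall loss, the regret matrix satisfies Theorem 3(a) with $K=1$ under strong stochastic transitivity and the stochastic triangle inequality, the assumptions used for dueling bandits in [YBKJ12]. For the usual parametric models, Theorem 1 gives a better constant.

**Corollary 1.** *Suppose $r(u,v)=f(\max\{\theta_v-\theta_u,0\})$, where the $\theta_u$ are real and $f$ is concave and nondecreasing with $f(0)=0$. Then $r(\mathrm{DEGREE}(U,c))\le4\,r(c)$.*

*Proof.* On the finitely many arguments that occur, $f$ agrees with a nonnegative combination of functions $t\mapsto\min\{t/\tau,1\}$ with $\tau>0$. It suffices to treat one of these. Take $\xi$ uniform in $[0,1)$ and set $y_u=\lfloor\theta_u/\tau+\xi\rfloor$. Then $r(u,v)=\Pr[y_v>y_u]$. Apply Theorem 1 with $\delta=0$ and take expectations. ∎

This includes the Kendall regret in the Plackett–Luce and Thurstone models. There $f=2F-1$, with $F$ the logistic or normal distribution function.

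## 5 Lower Bounds

The following example shows that the constant 4 in Theorems 1 and 2 is best possible, however ties are broken.

*Example.* Let $m\ge3$ and $t\ge m^2$ be odd. Take classes $V_1,\dots,V_m$ of size $t$, give $V_i$ the label $i$, and put a regular tournament on each class. For $i<j$, let $V_j$ beat $V_i$ if $j-i\le(m-1)/2$, and let $V_i$ beat $V_j$ otherwise. The resulting tournament is regular.

For each $i<m$, now reverse an $i(m-i)$-regular bipartite set of arcs between $V_i$ and $V_{i+1}$. Every degree in $V_i$ changes by
$$i(m-i)-(i-1)(m-i+1)=m-2i+1,$$
which is strictly decreasing in $i$. So DEGREE misranks all $\binom m2t^2$ pairs with different labels. The number of mistakes of the classifier is
$$k=\frac{m^2-1}{8}\,t^2+\frac{m^3-m}{6}\,t.$$
As $t\to\infty$ the ratio tends to $4m/(m+1)$, and this tends to 4 as $m\to\infty$.

After the $k$ mistakes are deleted, labels never increase along a path. The example therefore applies to Theorem 2, even if certificates of any length are allowed. Multiplying the labels by $3\delta$ makes it apply to Theorem 1 for each $\delta>0$.

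Giving the mistakes length 1 and all other arcs length 0 shows that the best constant in Theorem 4 is at least 4. We have not determined where it lies between 4 and 6.

The example also separates the two decoders compared in [BBLS06], which both have factor 2 for two classes. A minimum feedback arc set ordering $\pi$ keeps factor 2 for $L_0$ with any number of classes. To see this, sort $\pi$ stably by label. The result agrees with $\pi$ on pairs with equal labels, and disagrees with $c$ on exactly $k=L_0(c,y)$ other pairs. By optimality, $\pi$ disagrees with $c$ on at most $k$ pairs with different labels, so it misranks at most $2k$. For three classes, the factor of DEGREE is already at least 3.

Finally, no deterministic decoder can replace $2\delta$ in Theorem 1 by a smaller tolerance [AFHN16]. Given a cyclic triangle $u\to w\to v\to u$ in which the decoder places $u$ before $v$, assign the labels $y_u=0$, $y_w=\delta$ and $y_v=2\delta$.

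## 6 Relation to Other Related Work

Coppersmith, Fleischer and Rudra [CFR06] proved that ordering by wins is a 5-approximation for the minimum feedback arc set in tournaments. Their argument gives the case of Theorem 1 in which $\delta=0$ and all labels are distinct. It compares degrees with positions in a reference linear order, and no such order is available in Theorem 2.

Ailon and Mohri [AM08] showed that randomized QuickSort has expected loss at most twice that of the classifier, for a broad class of losses satisfying the triangle inequality. Their constant is smaller than ours, but it is an expectation for labels fixed independently of the pivots. Theorem 3(a) covers their whole class with one deterministic ordering, for all labels and losses at once.

QuickSort has no such simultaneous guarantee. Take $s^2$ blocks of size $s\ge3$, each beating all later blocks. Make each block transitive, except that its last element beats its first. With probability at least $1-e^{-s}$, some block has its first element as its earliest pivot. The last element of that block is then placed before the other $s-1$. Label this element and all later blocks 0, and everything else 1. The classifier has made one mistake, and QuickSort at least $s-1$.

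Two-arc paths along the degree ordering have been used to find subdivisions and immersions of transitive tournaments [DMSY22, GH23]. Inequality (4) is a weighted form of a counting step in that work. Girão and Hancock [GH23] find arc-disjoint certificates for all pairs in a small constant fraction of the vertices. Theorem 4 routes all pairs of the tournament, fractionally and with bounded congestion.

The idea of charging misranked pairs to a matching comes from [BBLS06]. The system in Claim 2 was suggested by fractional stable matchings [AF03], popular mixed matchings [KMN11], and the equilibrium distribution in Fisher's proof of Lemma 1 for tournaments [F96]. Fisher's theorem does not suffice for our argument, because $T-E$ can be any oriented graph. We do not know whether the constant 4 in Theorem 2 can be obtained without Lemma 1.

## References

[AF03] R. Aharoni and T. Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B* 87, 2003.

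[AFHN16] M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms* 12, 2016. arXiv:1501.02911.

[AM08] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008. arXiv:0710.2889.

[BBB+08] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning* 72, 2008.

[BBLS06] M.-F. Balcan, A. Beygelzimer, J. Langford and G. B. Sorkin. Robust reductions from ranking to classification. IBM Research Report RC24129, 2006.

[BCCT26] R. Bourneuf, P. Charbit, S. Coulomb and S. Thomassé. A short proof of Seymour's Second Neighborhood Conjecture. arXiv:2611.32872, 2026.

[CFR06] D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

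[DMSY22] N. Draganić, D. Munhá Correia, B. Sudakov and R. Yuster. Ramsey number of 1-subdivisions of transitive tournaments. *Journal of Combinatorial Theory, Series B* 157, 2022.

[F96] D. C. Fisher. Squaring a tournament: a proof of Dean's conjecture. *Journal of Graph Theory* 23, 1996.

[GH23] A. Girão and R. Hancock. Immersions of directed graphs in tournaments. arXiv:2305.06204, 2023.

[KMN11] T. Kavitha, J. Mestre and M. Nasre. Popular mixed matchings. *Theoretical Computer Science* 412, 2011.

[Lan53] H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics* 15, 1953.

[O26] OpenAI. A proof of Seymour's second-neighborhood conjecture. Preprint, github.com/openai/math, September 2026.

[S15] T. Seacrest. The arc-weighted version of the second neighborhood conjecture. *Journal of Graph Theory* 78, 2015.

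[YBKJ12] Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences* 78, 2012.
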